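# Fixed Codes at the Wireless Edge: Worst-Case Limits of Over-the-Air Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one iteration of federated learning over a Gaussian multiple access channel (MAC). Each of $M$ devices holds a $d$-dimensional gradient of bounded norm, and a parameter server (PS) estimates their average from $s$ channel uses. The A-DSGD scheme of Amiri and Gündüz compresses with a matrix fixed before training. It relies on coherent addition, which can raise the sum signal-to-noise ratio (SNR) from $\Gamma$ to $M\Gamma$. We show that, for $s\le d-2$, arbitrary encoders whose fresh randomness is independent across devices have worst-case normalized squared error at least $(1+\Gamma)^{-s/(d-s-1)}$. The worst case is taken after the code is fixed, and the bound holds even if the gradients agree to within any positive tolerance. For $d\to\infty$ with $s/d$ fixed, the bound is tight in three limits. It is exact for nearly equal gradients as $M\to\infty$. For arbitrary gradients, it is tight to first order at low power with many devices, and at low bandwidth with any number of devices. In the last case a purely digital scheme attains it. By contrast, a common random choice among $d/s$ matrices retains the coherent gain. The proof rests on a rate-distortion counterpart of Gromov's waist theorem.

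## I. Introduction

In distributed stochastic gradient descent (DSGD), the PS needs only the average of the local gradients, and a wireless channel adds the transmitted signals. If the signals are aligned, the received power grows as $M^2$. If they are independent codewords, it grows as $M$. This coherent gain makes analog transmission attractive for devices with little power.

Gradients usually have more entries than there are channel uses. Amiri and Gündüz [1] proposed two schemes for this situation. In D-DSGD, the devices quantize their gradients and share the sum capacity $\frac s2\ln(1+\Gamma)$. In A-DSGD, they keep the $k$ largest entries of their error-compensated gradients, apply a common matrix generated before training, and transmit the result uncoded. The analysis in [1] assumes that the sum of the sparsified vectors is itself sparse, and the experiments favor A-DSGD most at low power and low bandwidth.

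Nearly equal vectors can have disjoint sets of largest entries, so this assumption does not follow from similarity of the gradients. One might hope to remove it with a better sparsifier, matrix or decoder. In this paper we bound what any such redesign can guarantee.

### A. Prior Works

Uncoded transmission is optimal for a Gaussian sensor network with matched bandwidth [2], and structured codes outperform separation for computing sums [3]. The standard converse lets the transmitters cooperate [4]. In our setting it gives the cut-set bound on the normalized error,

$$D\ge(1+M\Gamma)^{-s/(d-1)},\tag{1}$$

which allows the full coherent gain.

Lee, Barnes and Özgür [5] and Jha [6] prove lower bounds for estimation and optimization over the MAC that involve $\ln(1+\Gamma)$. These bounds scale with the sampling noise and vanish as the local gradients approach one another. It is also observed in [5] that sending only $s$ coordinates fails in the worst case. Limits of continuous encoders for over-the-air computation are studied in [7]. To our knowledge, (1) is the strongest earlier bound for unrestricted encoders and nearly equal gradients.

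Our schemes combine known ingredients: spherical quantization [8], averaging of unbiased quantizers [9], [10], dirty-paper coding [11], [12], and its combination with uncoded transmission of the interference [13]. The Borsuk–Ulam theorem is a classical obstruction to continuous compression [14]. It yields only two confusable points, which one digital bit separates. We use instead the convex partitions behind Gromov's waist theorem [15]–[17].

### B. Our Contributions

Our main result, Theorem 4, concerns one iteration in which the devices use one of $N$ codes, selected at random in common. The encoders may be discontinuous and device-specific, and each device may share unlimited independent randomness with the PS. If $Ns\le d-2$ and the gradients may differ by any positive amount, then the worst-case error satisfies

$$D\ge(1+\Gamma)^{-s/(d-Ns-1)}.\tag{2}$$

At fixed $\Gamma$, (1) tends to zero as $M$ grows, whereas (2) does not depend on $M$. Corollary 1 shows that (2) with $N=1$ is tight in the three limits stated in the abstract. Theorem 5 extends the bound to a whole training run, for devices without memory and a linear loss regularized at the PS.

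The new geometric step is Theorem 3. For $r\le d-2$, a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^r$ has a fiber that takes essentially $\frac{d-r-1}{2}\ln\frac1D$ nats to describe with squared error $D$.

### C. Notations

We write $[i]=\{1,\dots,i\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. Mutual information $I$ and differential entropy $h$ are in nats. A convex body is a compact convex set with nonempty interior.

## II. System Model

Device $m\in[M]$ holds $g_m\in\mathbb R^d$ and transmits $x_m\in\mathbb R^s$. The PS receives

$$y=\sum_{m=1}^M x_m+z,\qquad z\sim\mathcal N(0,\sigma^2I_s),$$

and estimates $\bar g=\frac1M\sum_m g_m$. As in [1], there is no feedback within an iteration. Each device has energy $\bar P$ per iteration, and we define

$$\Gamma\triangleq\frac{M\bar P}{s\sigma^2}.$$

**Definition 1.** An *$N$-code* consists of a common random index $\omega\in[N]$, random keys $K_1,\dots,K_M$, and measurable maps

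$$x_m=\phi_m(g_m,\omega,K_m),\qquad \hat g=\psi(y,\omega,K_1,\dots,K_M).$$

The variables $\omega,K_1,\dots,K_M,z$ are independent, and $\mathbb E\|\phi_m(g,\omega,K_m)\|^2\le\bar P$ whenever $\|g\|\le G$. A $1$-code is called *fixed*.

Once its matrix has been drawn, A-DSGD with $P_t=\bar P$ is a fixed code whose inputs are the error-compensated gradients.

We call the gradients *$\zeta$-similar* if $\|g_m\|\le G$ and $\|g_m-g_{m'}\|\le\zeta G$ for all $m,m'$. The case $\zeta=2$ allows arbitrary bounded gradients. The optimal distortion is

$$D_N^*(\zeta)\triangleq\inf_{N\text{-codes}}\ \sup_{\zeta\text{-similar }g_1,\dots,g_M}\frac{\mathbb E\|\hat g-\bar g\|^2}{G^2}.$$

The estimate $\hat g=0$ has distortion $1$, and top-$k$ sparsification over ideal links has distortion at most $1-k/d$. We therefore call $1-D$ the *recovered fraction*. For $\rho\in(0,1)$ and $\Gamma>0$, let

$$\mathcal D(\rho,\Gamma,M,\zeta)\triangleq\limsup_{d\to\infty}D_1^*(\zeta),\qquad s=\lfloor\rho d\rfloor.$$

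## III. Digital Aggregation

We need a quantizer and a channel code, each using a key shared by one device and the PS. Both are forms of known constructions [8], [11], [12].

**Lemma 1.** Fix $R>0$. For each dimension $q$ there is a keyed quantizer $\mathcal Q$ with at most $(q+1)\lceil e^{Rq}\rceil$ messages such that, for all $u\in\mathbb R^q$ with $\|u\|\le1$,

$$\|\mathcal Q(u)\|\le1,\qquad \mathbb E\,\mathcal Q(u)=\kappa_q u,\qquad \mathbb E\|\mathcal Q(u)\|^2\le\|u\|^2+q^{-2}.$$

Here $\kappa_q\le1$ and $\liminf_{q\to\infty}\kappa_q\ge\sqrt{1-e^{-2R}}$.

**Lemma 2.** Fix $S>0$ and $R'<\frac12\ln(1+S)$. There are $\eta>0$ and keyed codes of length $n$, with $\lfloor e^{nR'}\rfloor$ messages, having the following properties.

1. For every message $w$ and every $v\in\mathbb R^n$ known to the encoder, the codeword $x(w,v)$ has mean zero and satisfies $\|x\|^2\le nS$.
2. For every deterministic $e$ with $\|e\|\le\eta\sqrt n$, the decoder recovers $w$ from $v+e+x+z$, where $z\sim\mathcal N(0,I_n)$, with probability $1-o(1)$. The convergence is uniform in $w,v,e$, and the decoder knows neither $v$ nor $e$.

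*Proof of Lemmas 1 and 2.* See Appendix A. ∎

In the digital scheme, the devices take turns sending unbiased quantizations of their gradients. We also allow a fraction $\tau$ of the band and a fraction $\beta$ of the energy to carry some coordinates uncoded.

**Theorem 1.** For $\tau,\beta\in(0,1)$, we have $\mathcal D(\rho,\Gamma,M,2)\le V/(1+V)$, where

$$V=\frac{\tau}{\beta M\Gamma}+\frac{1-\tau\rho}{(1-\tau)\rho\,\ln\!\big(1+\frac{1-\beta}{1-\tau}\Gamma\big)}.\tag{3}$$

A purely digital scheme achieves the same bound with $V=1/(\rho\ln(1+\Gamma))$.

*Proof.* See Appendix B. ∎

## IV. Analog and Hybrid Aggregation

When the gradients are nearly equal, the whole band can carry both kinds of signal. All devices send the first $s$ coordinates uncoded. Each device can then predict the resulting sum and precode against it while sending its share of the other coordinates digitally.

**Theorem 2.** For every $\beta\in(0,1)$,

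$$\lim_{\zeta\downarrow0}\mathcal D(\rho,\Gamma,M,\zeta)\le\big(1+(1-\beta)\Gamma\big)^{-\rho/(1-\rho)}+\frac{1+\Gamma}{\beta M\Gamma}.\tag{4}$$

*Proof.* See Appendix B. ∎

In Theorems 1 and 2, at most $s$ coordinates receive the coherent gain. A common index spreads it over all of them.

**Proposition 1.** If $N=d/s$ is an integer, then

$$1-D_N^*(2)\ge\frac sd\cdot\frac{M\Gamma}{1+M\Gamma}.\tag{5}$$

*Proof.* Split the coordinates into $N$ blocks of size $s$, and let $\omega$ be uniform. Each device sends block $\omega$ of its gradient multiplied by $\sqrt{N\bar P}/G$, which meets the energy constraint. The PS places $\sqrt N\,Gy/(M\sqrt{\bar P})$ in block $\omega$ and zeros elsewhere. This estimate is unbiased, with variance at most $VG^2$ for $V=N-1+N/(M\Gamma)$. Dividing it by $1+V$ gives distortion at most $(V^2+V)/(1+V)^2=V/(1+V)$. ∎

**Remark 1.** If the gradients are exactly equal, all devices can send the same codeword of a deterministic point-to-point code. The source and channel coding theorems then give $\mathcal D(\rho,\Gamma,M,0)=(1+M\Gamma)^{-\rho}$. The next section shows that, for large $M$, this value does not survive any positive $\zeta$.

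## V. Converse Analysis

### A. Preliminaries

We use two published results. For the first, consider a complete binary tree of finite depth. A *labeling* assigns a point of $\mathbb S^p$ to every internal node. A *swap* at an internal node negates its label and exchanges its two subtrees, together with their labels.

**Lemma 3** (Gromov [15]; see also [16], [17]). Suppose that each labeling determines a vector in $\mathbb R^p$ at every leaf. Suppose that these vectors depend continuously on the labeling, and that every swap permutes them as it permutes the leaves. Then some labeling gives all leaves the same vector.

**Lemma 4** (Brascamp and Lieb [18]). Let $\lambda>0$ and $a\in\mathbb R^d$. A probability density proportional to $\exp(\langle a,u\rangle-\lambda\|u\|^2/2)$ on a convex body has covariance at most $I_d/\lambda$.

The next lemma is a version of Gromov's partition into thin convex sets. We prove the form that we need.

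**Lemma 5.** Let $1\le p<d$, let $\Phi:\mathbb R^d\to\mathbb R^p$ be continuous, and let $\Lambda,\epsilon>0$. The ball of radius $\Lambda$ about the origin can be partitioned, up to null sets, into convex bodies $C_1,\dots,C_J$ of equal standard Gaussian measure such that:

1. $\Phi(b_1)=\dots=\Phi(b_J)$, where $b_j$ is the mean of a standard Gaussian vector conditioned on $C_j$;
2. every probability distribution on any $C_j$ has at most $p$ covariance eigenvalues exceeding $\epsilon^2$.

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $0\le r\le d-2$, and let $f:\mathbb S^{d-1}\to\mathbb R^r$ be continuous. For every $D\in(0,1)$ and $\eta>0$, there is a random unit vector $X$ with finitely many values such that $f(X)$ is constant and

$$I(X;\hat X)\ge\frac{d-r-1}{2}\ln\frac1D-\eta\tag{6}$$

for every jointly distributed $\hat X$ with $\mathbb E\|X-\hat X\|^2\le D$.

*Proof.* See Appendix D. ∎

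The coefficient in (6) cannot be increased, since the fibers of a linear map of rank $r$ are spheres of dimension at most $d-r-1$. Taking $r=0$, giving every device the gradient $GX$, and using $\mathbb E\|\sum_m x_m\|^2\le M^2\bar P$ recovers (1).

### B. Distortion of One Iteration

Give the devices independent small perturbations of one vector. The mean received signal is then a continuous function of that vector, whatever the encoders are. On a fiber of this function, only the fluctuations of the transmitted signals carry information, and these add incoherently.

**Theorem 4.** If $Ns\le d-2$, then for every $M$ and every $\zeta>0$,

$$D_N^*(\zeta)\ge(1+\Gamma)^{-s/(d-Ns-1)}.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** Fixed codes have the following performance in high dimension.

(a) *Nearly equal gradients.* For all $\rho\in(0,1)$ and $\Gamma>0$,

$$\lim_{M\to\infty}\lim_{\zeta\downarrow0}\mathcal D(\rho,\Gamma,M,\zeta)=(1+\Gamma)^{-\rho/(1-\rho)}.$$

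(b) *Low bandwidth.* For all $M$ and $\zeta\in(0,2]$,

$$\frac{\rho\ln(1+\Gamma)}{1+\rho\ln(1+\Gamma)}\le1-\mathcal D\le\frac{\rho\ln(1+\Gamma)}{1-\rho}.$$

A purely digital scheme achieves the left side. At fixed $\Gamma$, the ratio of the two sides tends to $1$ as $\rho\to0$.

(c) *Low power.* For fixed $\rho$ and $\zeta\in(0,2]$, we have $(1-\mathcal D)/\Gamma\to\rho/(1-\rho)$ as $\Gamma\to0$ and $M\to\infty$.

*Proof.* Theorem 4 gives

$$\mathcal D\ge(1+\Gamma)^{-\rho/(1-\rho)}\ge1-\frac{\rho\ln(1+\Gamma)}{1-\rho},$$

which proves the converse in each part. For achievability in (a), take $\beta=M^{-1/2}$ in (4). For (b), use the digital scheme of Theorem 1. For (c), (3) gives $\Gamma(1+V)\to(1-\tau\rho)/((1-\beta)\rho)$. Then let $\tau\uparrow1$ and $\beta\downarrow0$. ∎

**Remark 2.** Under Assumptions 2 and 3 and Lemma 1 of [1], with $P_t=\bar P$ and projection matrix $A$, the PS obtains the average of the sparsified vectors plus noise. The noise variance per coordinate is at most $(\|A\|^2G^2+1)/(M\Gamma s)$, where $\|A\|$ is the operator norm. If this description held for all $\zeta$-similar inputs, the distortion would be at most $1-k/d+O(1/M)$ at fixed $A$, $G$ and $\Gamma$. Theorem 4 excludes such a guarantee for large $M$ whenever $s\ln(1+\Gamma)/(d-s-1)<k/d$. No other fixed sparsifier, matrix or decoder can restore it.

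### C. Convergence Rate

Consider the $c$-strongly convex loss $F(\theta)=\frac c2\|\theta\|^2+\langle u,\theta\rangle$, with minimizer $\theta^*=-u/c$. The PS handles the quadratic regularizer itself. In iteration $t$, device $m$ observes $g_m(t)=u+e_m(t)$. The vectors $e_m(t)$ are i.i.d. with mean zero, $\|e_m(t)\|\le\zeta G/2$, and $\|g_m(t)\|\le G$. An *instance* consists of $u$ and the law of this noise.

Before each iteration, the PS chooses an index $\omega_t\in[N]$ and a gain $a_t$ from its history. Fresh independent keys are then drawn, and device $m$ sends

$$x_m(t)=a_t\,\phi_m(g_m(t),\omega_t,K_m(t)).$$

Thus the devices have no memory. We require $\sup_{g,i}\mathbb E\|\phi_m(g,i,K_m)\|^2<\infty$ and, on every instance, $\frac1T\sum_{t=1}^T\mathbb E\|x_m(t)\|^2\le\bar P$. The PS forms $\theta_T$ by any rule.

**Theorem 5.** In this model, if $\zeta>0$ and $Ns\le d-2$, every scheme satisfies

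$$\sup_{\text{instances}}\mathbb E\|\theta_T-\theta^*\|^2\ge\frac{G^2}{c^2}(1+\Gamma)^{-sT/(d-Ns-1)}.$$

If instead $N=d/s$ and $N$ divides $T$, some scheme satisfies, on every instance,

$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac{G^2}{c^2}\cdot\frac{d}{sMT}\Big(\frac1\Gamma+\frac{\zeta^2}{4}\Big).$$

*Proof.* See Appendix E. ∎

For example, suppose that $s$ divides $d$, $2\le s\le d/2$, $\zeta\le2$ and $M\Gamma\le1$. A fixed code needs $\Omega(d/(s\Gamma))$ iterations to reach error $G^2/(4c^2)$. With $d/s$ codes, $O(d/(sM\Gamma))$ iterations suffice.

## VI. Numerical Comparison

We evaluate the bounds at $d=7850$, $s=d/2$, $M=20$ and $\sigma^2=1$, values that occur in the experiments of [1]. The table bounds the optimal recovered fraction for any $\zeta>0$. All three formulas are nonasymptotic.

| $\bar P$ | Any code, by (1) | Fixed code, by Theorem 4 | Two codes, by (5) |
|---|---|---|---|
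| 1 | $\le0.048$ | $\le0.0051$ | $\ge0.046$ |
| 10 | $\le0.297$ | $\le0.049$ | $\ge0.252$ |
| 50 | $\le0.596$ | $\le0.204$ | $\ge0.417$ |

At $\bar P=1$, one common random bit nearly attains the cut-set bound and improves on every fixed code by a factor of nine. These are worst-case guarantees. They do not contradict the experiments of [1], whose gradients are not selected against the code.

## VII. Conclusions

We have shown that a fixed code with $s\le d-2$ channel uses has a worst-case error floor governed by the incoherent SNR, even for nearly equal gradients. In high dimension the floor is exact for nearly equal gradients and many devices. At low bandwidth, separate source and channel coding is optimal to first order among fixed codes. Improving the per-iteration guarantee of A-DSGD beyond this floor requires a further resource, such as a freshly selected common matrix, or an assumption on the structure of the gradients.

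We have not determined the exact distortion for finite $M$, or for arbitrary gradients outside the limits in Corollary 1. Theorem 5 does not cover devices with memory, including error accumulation. Some restriction of this kind is necessary, since devices that count iterations can cycle through matrices on their own.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* The key contains $\lceil e^{Rq}\rceil$ independent uniform unit vectors. Select the one having the largest inner product with $u$. Independently, round $\|u\|$ without bias to an adjacent multiple of $1/q$. Let $\mathcal Q(u)$ be the product of the two.

Rotational symmetry gives $\mathbb E\mathcal Q(u)=\kappa_qu$, where $\kappa_q$ is the expected largest inner product with a fixed unit vector. The rounding has variance at most $q^{-2}$. For $t\in(0,1)$, a uniform unit vector has inner product at least $t$ with a fixed one with probability $(1-t^2)^{q/2}e^{o(q)}$. Hence the largest inner product exceeds any $t<\sqrt{1-e^{-2R}}$ with probability tending to one. ∎

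*Lemma 2.* Let $\alpha=S/(1+S)$. Choose $\epsilon,\eta>0$ such that

$$R'+\tfrac12\ln(1+\epsilon)<\tfrac12\ln(1+S),\qquad \sqrt\alpha+\alpha\eta<\sqrt{\alpha(1+\epsilon)}.$$

The key consists of independent homogeneous Poisson processes $\Pi_w$ on $\mathbb R^n$, one for each message. Each has on average $n$ points in a ball of radius $\sqrt{nS}$.

The encoder finds the point $u\in\Pi_w$ nearest to $\alpha v$. It sends $x=u-\alpha v$ if this vector has norm at most $\sqrt{nS}$, and sends zero otherwise. The latter event has probability $e^{-n}$. The law of $x$ is symmetric, so its mean is zero.

On receiving $y$, the decoder looks for a unique message whose process has a point within $\sqrt{n\alpha(1+\epsilon)}$ of $\alpha y$. When encoding succeeds,

$$\alpha y-u=(\alpha-1)x+\alpha z+\alpha e.$$

Since $z$ is independent of $x$ and $(1-\alpha)^2S+\alpha^2=\alpha$, the true message passes the test with probability $1-o(1)$. The other processes are independent of $y$. The probability that any of them passes is therefore at most

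$$e^{nR'}\,n\Big(\frac{1+\epsilon}{1+S}\Big)^{n/2}=o(1).$$

These estimates are uniform in $w,v,e$. ∎

## Appendix B: Proof of Theorems 1 and 2

Rescale so that $G=\sigma=1$ and $\bar P=s\Gamma/M$. All digital reconstructions below are bounded uniformly in $d$, so decoding errors contribute $o(1)$ to the distortion.

*Theorem 1.* In the first $\lfloor\tau s\rfloor$ channel uses, every device sends its first $\lfloor\tau s\rfloor$ coordinates multiplied by $\sqrt{\beta\bar P}$. Dividing the output by $M\sqrt{\beta\bar P}$ gives an unbiased estimate of that part of $\bar g$, with variance at most $\tau/(\beta M\Gamma)$.

Each device also has its own slot of $n=\lfloor(1-\tau)s/M\rfloor$ channel uses. There it uses Lemma 2 with $v=e=0$ and $S=(1-\beta)\Gamma/(1-\tau)$, spending energy at most $(1-\beta)\bar P$. It sends the quantization of its remaining $q=d-\lfloor\tau s\rfloor$ coordinates. This is reliable for every

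$$R<\frac{(1-\tau)\rho\ln(1+S)}{2M(1-\tau\rho)}.$$

The quantizations, divided by $\kappa_q$, are independent and unbiased. Their average has variance at most

$$\frac{\kappa_q^{-2}-1}{M}+o(1)\le\frac{1}{M(e^{2R}-1)}+o(1)\le\frac1{2MR}+o(1).$$

As $R$ approaches its limit, the sum of the two variance bounds approaches $V$. Dividing the whole estimate by $1+V$ gives the claim, as in Proposition 1. For the digital scheme, omit the uncoded part and set $\tau=\beta=0$ in the rest. ∎

*Theorem 2.* Write $g_m=(g_m',g_m'')$ with $g_m'\in\mathbb R^s$. Every device sends $\sqrt{\beta\bar P}\,g_m'$ over the whole band. Divide the other coordinates into $M$ blocks of length $q=\lceil(d-s)/M\rceil$, padding with zeros. Device $m$ quantizes block $m$ of $g_m''$ at a rate

$$R<\frac{\rho\ln(1+S)}{2(1-\rho)},\qquad S=(1-\beta)\Gamma.$$

It superposes the codeword of Lemma 2 in its own slot of $n=\lfloor s/M\rfloor$ channel uses. The codeword has mean zero, so the expected energy is at most $\beta\bar P+nS\le\bar P$.

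The interference in slot $m$ is the restriction of $M\sqrt{\beta\bar P}\,\bar g'$ to that slot. Device $m$ takes $v$ to be the restriction of $M\sqrt{\beta\bar P}\,g_m'$. The mismatch is deterministic and satisfies

$$\|e\|\le M\sqrt{\beta\bar P}\,\zeta=(1+o(1))\,M\sqrt{\beta\Gamma}\,\zeta\sqrt n.$$

Thus Lemma 2 applies for all sufficiently small $\zeta$, with a threshold independent of $d$.

Let $\tilde g$ be the vector whose $m$-th block is block $m$ of $g_m''$. Then $\|\tilde g-\bar g''\|\le\sqrt M\zeta$. The PS reconstructs each block as $\kappa_q\mathcal Q$. By Lemma 1,

$$\mathbb E\|\kappa_q\mathcal Q(u)-u\|^2\le(1-\kappa_q^2)\|u\|^2+q^{-2}.$$

The squared error on $\bar g''$ is therefore at most $\big(e^{-R}(1+\sqrt M\zeta)+\sqrt M\zeta\big)^2+o(1)$.

The PS estimates $\bar g'$ by $y/(M\sqrt{\beta\bar P})$. The digital signals and the noise have total expected energy at most $s(1+\Gamma)$, so this error is at most $(1+\Gamma)/(\beta M\Gamma)$. Add the two errors, let $d\to\infty$ and then $\zeta\downarrow0$, and finally let $R$ approach its limit. The limit in $\zeta$ exists by monotonicity. ∎

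## Appendix C: Proof of Lemma 5

Fix a linear isometry $E_i:\mathbb R^{p+1}\to\mathbb R^d$ for each level $i$ of a binary tree. The depth and the isometries are specified below. Place the ball at the root. At a node of level $i$ with label $w$, cut the cell by the hyperplane orthogonal to $E_iw$ that halves its Gaussian measure. The left child is the side toward which $E_iw$ points.

The halving hyperplane is unique, because the cell is a convex body and the density is positive. By induction on the level, the indicators of the cells depend continuously in $L^1$ on the labeling. Their Gaussian means are therefore continuous as well. A swap permutes the cells as it permutes the leaves. Applying Lemma 3 to the values of $\Phi$ at the means gives property 1.

We now choose the tree so that property 2 holds for every labeling. Call a cut *long* if the parent's width in the normal direction exceeds $\epsilon$.

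Consider a child of a long cut, and suppose that its sibling occupies a fraction $t$ of that width. The sibling has half of the parent's Gaussian measure, and hence at least a fraction $e^{-\Lambda^2/2}/2$ of its volume. The child contains a copy of the parent scaled by $1-t$ about a point at the child's extreme end. Consequently,

$$\tfrac12e^{-\Lambda^2/2}\le1-(1-t)^d\le dt.$$

The parent thus contains a point at distance at least $\epsilon e^{-\Lambda^2/2}/(2d)$ from the child. Along one branch, the points obtained in this way are pairwise separated by that distance. They lie in a bounded ball, so a branch has at most $L_0$ long cuts, where $L_0$ depends only on $d,\Lambda,\epsilon$.

By compactness, there is a finite family of $(p+1)$-dimensional subspaces with the following property. For every $(p+1)$-dimensional subspace $W$, some member $W'$ has each of its unit vectors within $\epsilon/(2\Lambda)$ of a unit vector of $W$. Use each member as the range of $E_i$ at $L_0+1$ levels.

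Every leaf then has width at most $\epsilon$ in some direction of $W'$, and so width at most $2\epsilon$ in some direction of $W$. Any distribution on the leaf has variance at most $\epsilon^2$ in that direction. Taking $W$ to be the span of the top $p+1$ covariance eigenvectors proves property 2. ∎

## Appendix D: Proof of Theorem 3

Set $p=r+1<d$ and $\lambda_0=1/D>1$. Let $\pi_\Lambda$ be the standard Gaussian measure of the ball of radius $\Lambda$, and let $U$ be a standard Gaussian vector conditioned on that ball. Choose $\Lambda$ large and $\epsilon$ small enough that

$$\ln\frac1{\pi_\Lambda}+\frac{\lambda_0d\epsilon^2}{2}\le\eta,\qquad \mathbb E\|U\|^2-p-d\epsilon^2\ge\frac14.\tag{7}$$

Apply Lemma 5 to the continuous map

$$\Phi(b)=\Big(\min\{1,2\|b\|\}\,f(b/\|b\|),\ \|b\|\Big),\qquad\Phi(0)=0.$$

All the means $b_j$ have the same norm, which we denote by $B$. By Lemmas 4 and 5, every density proportional to $\exp(\langle a,u\rangle-\lambda\|u\|^2/2)$ on a cell satisfies

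$$\operatorname{tr}\operatorname{Cov}\le p/\lambda+d\epsilon^2.\tag{8}$$

The law of total variance, (8) with $\lambda=1$, and (7) give $B^2\ge1/4$. Hence $f(b_j/B)$ does not depend on $j$. Let $X$ be uniform on the points $b_j/B$.

We next show that these points cannot concentrate near any location. For $\lambda\ge1$, define

$$A_j(\lambda)=\min_{a\in\mathbb R^d}\ \ln\int_{C_j}\exp\Big(\langle a,u-b_j\rangle-\frac\lambda2\|u-b_j\|^2\Big)\,du.$$

The objective has a positive definite Hessian in $a$. It is coercive because $b_j$ is an interior point of $C_j$. Its minimizer is therefore unique and smooth in $\lambda$. The minimizer is characterized by the condition that the normalized integrand has mean $b_j$. Differentiating in $\lambda$ and using (8), we obtain

$$A_j'(\lambda)=-\tfrac12\operatorname{tr}\operatorname{Cov}\ge-\frac{p}{2\lambda}-\frac{d\epsilon^2}{2}.$$

At $\lambda=1$, the choice $a=-b_j$ makes the integrand $\exp((B^2-\|u\|^2)/2)$. Its normalized mean is $b_j$, so this choice is the minimizer. Each cell has Gaussian measure $\pi_\Lambda/J$, which gives

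$$e^{A_j(1)}=e^{B^2/2}(2\pi)^{d/2}\pi_\Lambda/J.$$

Integrating the derivative bound and using (7) yields

$$e^{A_j(\lambda_0)}\ge\frac{(2\pi)^{d/2}}{J}\,\lambda_0^{-p/2}\,e^{B^2/2-\eta}.\tag{9}$$

Fix any $w\in\mathbb R^d$. Expanding the square about $b_j$, and taking $a=\lambda_0(w-b_j)$ in the definition of $A_j$, gives

$$\int_{C_j}e^{-\lambda_0\|u-w\|^2/2}\,du\ge e^{-\lambda_0\|b_j-w\|^2/2}\,e^{A_j(\lambda_0)}.$$

The left sides sum to at most $(2\pi/\lambda_0)^{d/2}$. Together with (9), this shows that

$$\mathbb E\,e^{-\lambda_0\|BX-w\|^2/2}\le\lambda_0^{-(d-p)/2}\,e^{-B^2/2+\eta}\qquad\text{for every }w.\tag{10}$$

Finally, apply the Donsker–Varadhan inequality to the joint law of $(X,\hat X)$ and the product of its marginals, with test function $-\lambda_0B^2\|X-\hat X\|^2/2$. By (10),

$$I(X;\hat X)\ge-\frac{\lambda_0B^2D}{2}+\frac{d-p}{2}\ln\lambda_0+\frac{B^2}{2}-\eta.$$

Since $\lambda_0D=1$, this is (6). ∎

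## Appendix E: Proof of Theorems 4 and 5

Rescale so that $G=1$.

*Theorem 4.* Suppose that an $N$-code has distortion $D_0<(1+\Gamma)^{-s/(d-Ns-1)}$. We may assume that $\phi_m(\cdot,i,\cdot)=0$ for indices $i$ of probability zero. Choose $0<\nu<\min\{1,\zeta/2\}$ such that

$$D\triangleq(\sqrt{D_0}+2\nu)^2<(1+\Gamma)^{-s/(d-Ns-1)}.\tag{11}$$

Let $\xi_1,\dots,\xi_M$ be independent and uniform on the unit ball. For $v\in\mathbb S^{d-1}$ and $i\in[N]$, define

$$\mu_i(v)=\sum_{m=1}^M\mathbb E\,\phi_m\big((1-\nu)v+\nu\xi_m,\ i,\ K_m\big).$$

By the energy constraint, $g\mapsto\mathbb E\phi_m(g,i,K_m)$ is bounded and measurable. Its average over a ball depends continuously on the center of the ball. Hence $f=(\mu_1,\dots,\mu_N)$ is a continuous map into $\mathbb R^{Ns}$.

Take $X$ from Theorem 3 for this $f$, this $D$ and some $\eta>0$, independent of all other randomness. Write $\mu_i$ for the constant value of $\mu_i(X)$, and set $g_m=(1-\nu)X+\nu\xi_m$. These gradients are $\zeta$-similar, and $\|\bar g-X\|\le2\nu$. Minkowski's inequality gives $\mathbb E\|\hat g-X\|^2\le D$.

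Given $(X,\omega)$, the signals $x_1,\dots,x_M$ are independent and their means sum to $\mu_\omega$. Therefore

$$\mathbb E\|y-\mu_\omega\|^2\le s\sigma^2+\sum_m\mathbb E\|x_m\|^2\le s\sigma^2(1+\Gamma).\tag{12}$$

Let $K=(K_1,\dots,K_M)$. Since $X$ is independent of $(\omega,K)$, data processing and the Gaussian maximum-entropy bound give

$$I(X;\hat g)\le I(X;y\mid\omega,K)\le h(y-\mu_\omega)-h(z)\le\frac s2\ln(1+\Gamma).$$

For small $\eta$, this contradicts (6) and (11). ∎

*Theorem 5.* Fix $0<\nu<\min\{1,\zeta/2\}$ and $0<D<(1+\Gamma)^{-sT/(d-Ns-1)}$. Construct $f$ and $X$ as above. Take $u=(1-\nu)X$ and $e_m(t)=\nu\xi_m(t)$, with independent $\xi_m(t)$ uniform on the unit ball.

Let $H_t$ contain the private randomness of the PS and all outputs and keys before iteration $t$. Given $(X,H_t)$, the current signals are independent. Their means sum to $a_t\mu_{\omega_t}$, which is a function of $H_t$. The argument of (12), the chain rule and Jensen's inequality give

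$$I(X;\theta_T)\le\sum_{t=1}^T\frac s2\ln\Big(1+\frac{\sum_m\mathbb E\|x_m(t)\|^2}{s\sigma^2}\Big)\le\frac{sT}{2}\ln(1+\Gamma).$$

For small $\eta$, (6) implies that the estimate $-c\theta_T/(1-\nu)$ of $X$ has mean squared error greater than $D$. Some instance therefore has $\mathbb E\|\theta_T-\theta^*\|^2>(1-\nu)^2D/c^2$. Letting $\nu\downarrow0$ and letting $D$ approach its limit proves the lower bound.

For the upper bound, cycle through the $N$ encoders of Proposition 1 with $a_t=1$. Over a cycle, the average energy is $\bar P\,\mathbb E\|g_m(t)\|^2\le\bar P$. For each block, the PS averages the $T/N$ corresponding outputs and divides by $M\sqrt{N\bar P}$. The resulting estimate $\hat u$ is unbiased. Summed over blocks, the channel noise contributes variance $N/(M\Gamma T)$, and the gradient noise contributes at most $N\zeta^2/(4MT)$. Setting $\theta_T=-\hat u/c$ completes the proof. ∎
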